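# A square-root law for the number of steps in long rigid body maneuvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many time steps the discrete Lagrange–d'Alembert approach needs to approximate the least control effort of a rigid body over a long time $T$. The body follows its exact free motion between nodes, and the torque and the cost are discretized by the left endpoint rule. One mesh must serve all boundary states of angular momentum at most one. For every inertia tensor and every sufficiently small fixed tolerance on $T$ times the cost, the least number of steps is of order $\sqrt T$. An explicit sawtooth mesh attains this order, while uniform meshes need order $T$ steps. If the body has two equal principal moments, every mesh with $o(\sqrt T)$ steps underestimates the cost of some maneuver by a factor arbitrarily close to two.

## 1. Introduction

The subject of this paper is the size of the discrete problem that must be solved to find the least control effort of a long attitude maneuver. Bloch, Hussein, Leok and Sanyal [1] discretize the Lagrange–d'Alembert principle, so that the torque acts at the nodes of a uniform mesh. One of their motivations is a spacecraft maneuver lasting 77 days. A spinning body makes very many turns in such a time, and one may hope that a sufficiently faithful integrator would allow steps that span many of them.

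To see how far this can be taken, we use the exact free flow between nodes and allow steps of any lengths. For a spherical body on a uniform mesh, this is the recursion of [1]. For other bodies it removes all integration error from that recursion. The exact flow can be evaluated with elliptic functions and integrals [2].

For boundary momenta of size at most one, the optimal cost is of order $1/T$, and we measure the worst-case error on that scale. We prove that, for every inertia tensor and every small fixed tolerance, the best mesh has on the order of $\sqrt T$ steps as $T\to\infty$. The best uniform mesh has on the order of $T$ steps. The efficient mesh is explicit, and its step lengths differ from one another by less than one unit of time.

The obstruction comes from the optimizer. A torque is more effective at some phases of the spin than at others, and the optimizer can adjust the spin so that the nodes fall at favorable phases. Shifting the phase by one radian over a step $h$ costs about $h^{-3}$. Doing so at all $T/h$ nodes is cheap compared with $1/T$ when $h\gg\sqrt T$. On a uniform mesh with large steps no adjustment is needed, because a constant resonant spin has the same effect.

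The convergence theory of variational discretizations of optimal control [3, 4] keeps $T$ fixed and lets the step tend to zero. For oscillatory problems, Harzer, De Schutter and Diehl [5] take long steps by integrating envelope dynamics. The closest work we know is that of Zou and Jiang [6], who solve many-revolution orbit transfers on irrational or randomized meshes with less than one subinterval per revolution. They explain their results by equidistribution of the nodes. Their mesh is placed in the fast angle itself, whereas on a mesh in time the phases at the nodes depend on the control. We know of no earlier determination of the number of time steps needed in that situation.

Several ingredients are classical. Step-size resonance is well known in symplectic integration [7], as is varying the integration time to break a resonance [8]. The limiting cost has the form expected from averaging of control systems [9, 10], on the graph of energy levels used by Freidlin and Wentzell [11]. That limit serves here only as a tool, and we prove the version we need.

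Section 2 states the continuous-time problem and describes its slow variables. Section 3 states the discrete problem and proves convergence on sawtooth meshes. Section 4 proves the lower bounds. Section 5 combines these results and gives an example.

## 2. The Continuous-Time Problem

### 2.1. Problem Formulation

We identify $\mathfrak{so}(3)$ and its dual with $\mathbb R^3$ by the hat map. Let $J$ be the positive definite inertia tensor, and write $\Lambda=J^{-1}=\operatorname{diag}(\alpha_1,\alpha_2,\alpha_3)$. A state $x=(R,M)$ consists of the attitude and the body angular momentum.

**Problem 2.1.** Minimize $T\int_0^T|\tau|^2dt$ subject to

1. the *dynamics*
$$\dot R=R\,\widehat{\Lambda M},\qquad \dot M=M\times\Lambda M+\tau, \tag{1}$$
2. the *boundary conditions* $x(0)=x$, $x(T)=x'$.

The infimum is denoted by $V_T(x,x')$. It is $2T$ times the optimal cost of [1], and it is finite because the body is fully actuated. We write $\phi_t$ for the free flow, with $\tau=0$.

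### 2.2. The Free Motion and Its Slow Variables

Put $r=|M|$ and, for $r>0$, put $m=M/r$ and $n=Rm$. The free motion preserves $r$, $n$ and $Q(m)=\frac12m\cdot\Lambda m$, and it satisfies $\dot m=r\,m\times\Lambda m$.

Suppose first that the body is not spherical. Let $\Gamma$ be the set of connected components of level sets of $Q$ on $S^2$, and let $\gamma(m)$ be the component containing $m$. Then $\Gamma$ is a star whose leaves are isolated extrema of $Q$. If the $\alpha_i$ are distinct, it has four edges, and its center consists of two saddles joined by four half great circles. If two of them are equal, it has two edges, and its center is a circle of equilibria.

An open edge consists of periodic orbits and is parametrized by the value $q$ of $Q$. Let $P(q)$ be the period at $r=1$, and let $G(q)$ be the time average of $|\nabla Q|^2$, where $\nabla$ is the gradient on $S^2$. Define two length elements on $\Gamma$:
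$$d\sigma=\frac{|dq|}{\sqrt{G(q)}}\ \le\ d\ell=\frac{|dq|}{\min_{\rm orbit}|\nabla Q|}.$$
Both give $\Gamma$ finite length, because
$$|\nabla Q|^2=\tfrac12\sum_{i,j}m_i^2m_j^2(\alpha_i-\alpha_j)^2\ge c\sum_i m_i^2|\alpha_i-2Q|\ge c\min_i|\alpha_i-2Q|.$$
For a spherical body we take $\Gamma=S^2$ and $\gamma(m)=m$, and $\sigma$ is the usual distance.

The *slow variables* are $z(x)=(r,n,\gamma(m))$. They take values in the cone over $S^2\times\Gamma$, with all rest states sent to the vertex. We give the cone the metric $g=dr^2+r^2(|dn|^2+d\sigma^2)$, whose distance is
$$d(z,z')=|r-r'e^{i\psi}|,\qquad \psi=\min\Big\{\pi,\sqrt{\angle(n,n')^2+\sigma(\gamma,\gamma')^2}\Big\}. \tag{2}$$
The map $x\mapsto z(x)$ is continuous.

***Angle Variables.*** During one period of $m$, a nonspherical body rotates about $n$ through an angle $\Delta(q)$, which we choose analytically on each open edge. By Montgomery's formula [12], $\Delta$ equals $2qP$ minus the signed area enclosed by the orbit, modulo $2\pi$. Since $P\to\infty$ at the center, $\Delta$ is not constant on any edge.

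Let $\Sigma\subset\Gamma$ consist of the center, the leaves, and the points where $\Delta\in2\pi\mathbb Z$ or $\Delta'=0$. This set is compact and countable. For a spherical body let $\Sigma$ be empty. We call $z$ *regular* if $r>0$ and $\gamma\notin\Sigma$.

Near a regular point, choose a state $\bar x(z)$ smoothly over each $z$ and set
$$x(z,\theta)=\exp\!\Big(\big(\theta_2-\tfrac{\Delta\theta_1}{2\pi}\big)\hat n\Big)\cdot\phi_{P\theta_1/(2\pi r)}(\bar x(z)),$$
where the rotation multiplies $R$ on the left. These are coordinates, $2\pi$-periodic in both angles, in which the free motion is $\dot\theta=\nu(z)=(r/P)(2\pi,\Delta)$. The map $\nu$ is a submersion because $\Delta'\ne0$.

Let $B(x)=\partial z/\partial M$, taken at fixed $R$. For a covector $\xi=(\xi_r,\xi_n,\xi_q)$ with $\xi_n\perp n$, we have $B^*\xi=\xi_rm+(R^{T}\xi_n+\xi_q\nabla Q)/r$. Hence
$$|B^*\xi|^2-|\xi|_g^2=r^{-2}\Big(\xi_q^2\big(|\nabla Q|^2-G\big)+2\xi_q\,\xi_n\cdot R\nabla Q\Big). \tag{3}$$
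The first term has only the Fourier modes $(l_1,0)$ with $l_1\ne0$. Since $R\nabla Q\perp n$, the second has only the modes $(l_1,\pm1)$. All these modes have nonzero frequency, because $\Delta\notin2\pi\mathbb Z$.

For a spherical body there is one angle, the rotation about $n$, and $\nu=\alpha_1r$. In (3) the first term is then absent, and $\xi_q\nabla Q$ is replaced by a vector $\xi_m\perp m$. In all cases we obtain the following lemma.

**Lemma 2.1.** *Every regular point has a coordinate neighborhood $U$ over which the states have coordinates $(z,\theta)$ with two properties.*

1. *The free motion is $\dot z=0$, $\dot\theta=\nu(z)$, and $\nu$ is a submersion.*
2. *Every Fourier mode $e^{il\cdot\theta}$ of the smooth matrix $BB^*-g^{-1}$ satisfies $l\cdot\nu\ne0$ on $U$.*

## 3. Discrete-Time Results

### 3.1. Problem Formulation

A mesh $\Pi$ is a sequence $0=t_0<\dots<t_N=T$. We write
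$$h_k=t_{k+1}-t_k,\qquad w_k=h_k/T,\qquad s_k=t_k/T.$$
In the Lagrange–d'Alembert principle, keep the action exact and replace the virtual work by $\sum_kh_k\langle\tau_k,R^{-1}\delta R(t_k)\rangle$. The solutions move freely between nodes and receive the impulse $j_k=h_k\tau_k$ at $t_k$. With the same quadrature for the cost, we arrive at the following problem.

**Problem 3.1.** Minimize $T\sum_{k<N}h_k|\tau_k|^2=\sum_{k<N}|j_k|^2/w_k$ subject to

1. the *discrete dynamics* $x_{k+1}=\phi_{h_k}(R_k,M_k+j_k)$,
2. the *boundary conditions* $x_0=x$, $x_N=x'$.

Let $V_\Pi(x,x')$ be the infimum, taken to be $+\infty$ if the problem is infeasible. The *error* of the mesh is
$$e(\Pi)=\sup\big\{|V_\Pi(x,x')-V_T(x,x')|:\ |M|\le1,\ |M'|\le1\big\}.$$
Any other bound on the momenta reduces to this one by rescaling time.

Below we consider sequences of meshes with $T\to\infty$, and we suppress the index of the sequence. We write $z_k=z(x_k)$. If $\max w_k\to0$, then every trajectory of bounded cost satisfies
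$$\sum|j_k|=O(1),\qquad\max|j_k|\to0. \tag{4}$$

### 3.2. Averaging Meshes

Given frequencies $\omega_k$, define phases, up to an additive constant, by
$$\varphi_{k+1}=\varphi_k+\omega_kh_k. \tag{5}$$
We call a sequence of meshes *averaging* if $T\to\infty$, $\max w_k\to0$, and for each fixed $K$,
$$\sup\Big|\sum_{a\le k<b}w_ke^{i\varphi_k}\Big|\to0. \tag{6}$$
The supremum is over all index ranges and all frequencies on the range with $K^{-1}\le|\omega_k|\le K$ and total variation at most $K$. The property passes to submeshes on time intervals whose share of $[0,T]$ is bounded below.

***Fine Meshes.*** Suppose $T\to\infty$ and $\max h_k\to0$. Then
$$h_ke^{i\varphi_k}=\frac{e^{i\varphi_{k+1}}-e^{i\varphi_k}}{i\omega_k}+O(h_k^2).$$
Summation by parts bounds (6) by $O(T^{-1}+\max h_k)$, so these meshes are averaging.

***Sawtooth Meshes.*** Given $N<T$, define the *sawtooth mesh* by
$$h_k=h+\frac{k\bmod p}{p},\qquad p=\Big\lceil(N/\sqrt T)^{1/2}\Big\rceil, \tag{7}$$
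where $h\in(T/N-1,\,T/N]$ is fixed by $\sum h_k=T$. Suppose that $N/\sqrt T\to\infty$ and $N/T\to0$. Then $p\to\infty$, $h\to\infty$ and $ph/\sqrt T\to0$.

Consider a block of $p$ steps beginning at a multiple $k$ of $p$, and let $v$ be the variation of the frequencies on it. For $0\le l<p$,
$$\varphi_{k+l}=\varphi_k+\omega_k\Big(lh+\frac{l(l-1)}{2p}\Big)+O(vph).$$
Van der Corput's estimate [13, Theorem 2.2] gives
$$\Big|\sum_{l<p}e^{if(l)}\Big|\le C\big(p|\lambda|^{1/2}+|\lambda|^{-1/2}\big)$$
for a real quadratic $f$ with $f''=\lambda\neq0$. Here $\lambda=\omega_k/p$, so
$$\sum_{l<p}h_{k+l}e^{i\varphi_{k+l}}=O\big(h\sqrt p+p+vp^2h^2\big).$$
An index range contains at most $T/(ph)$ complete blocks, whose variations sum to at most $K$. The remaining steps have total length $O(ph)$. Thus (6) is
$$O\big(p^{-1/2}+h^{-1}+p^2h^2/T\big),$$
and these meshes are averaging.

***Averages along Controlled Trajectories.*** Take an averaging sequence and a chart $U$ from Lemma 2.1. Let $f(s,z)$ be smooth with compact support in $[0,1]\times U$. We claim that, uniformly over trajectories with a fixed bound on the cost,
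$$\max_{b\le N}\Big|\sum_{k<b}w_kf(s_k,z_k)\big(BB^*(x_k)-g^{-1}(z_k)\big)\Big|\to0. \tag{8}$$

The Fourier series converges uniformly over the support of $f$. It therefore suffices to treat a single mode $e^{il\cdot\theta}$, with its coefficient absorbed into $f$. Choose a compact neighborhood $U'\subset U$ of the $z$-support of $f$. The indices with $z_k\in U'$ form maximal runs of consecutive integers. Traveling from the support to the outside of $U'$ uses a fixed positive amount of $\sum|j_k|$. By (4), only boundedly many runs meet the support.

On such a run,
$$z_{k+1}=z_k+O(|j_k|),\qquad\theta_{k+1}=\theta_k+h_k\nu(z_{k+1})+O(|j_k|). \tag{9}$$
The frequencies $\omega_k=l\cdot\nu(z_{k+1})$ are therefore admissible in (6). The amplitudes $f(s_k,z_k)e^{i(l\cdot\theta_k-\varphi_k)}$ have bounded total variation. Summation by parts and (6) prove (8).

### 3.3. The Optimal Cost on an Averaging Mesh

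Take an averaging sequence, together with boundary states whose slow variables converge to $z$ and $z'$. We show that $V_\Pi\to d(z,z')^2$.

***A Bound from Below.*** We may restrict attention to trajectories of bounded cost. If $z$ or $z'$ is the vertex, it suffices to note that $|r_N-r_0|^2\le(\sum|j_k|)^2$ is at most the cost.

Otherwise, fix $\delta>0$. Since $\Sigma$ is compact and countable, there is a function $\rho$ on $\Gamma$ that is smooth off $\Sigma$, locally constant near $\Sigma$, and 1-Lipschitz for $\sigma$, with $\rho(\gamma')-\rho(\gamma)$ as close as we wish to $\sigma(\gamma,\gamma')$. Let $\Psi$ be a smooth 1-Lipschitz function on $S^2\times\mathbb R$ approximating the distance from the initial point $(n,\rho(\gamma))$, truncated at $\pi$. Let $\chi(r)$ be a smooth approximation of $r$ that vanishes near zero and has $0\le\chi'\le1$. By (2), these functions and a constant $\psi_*$ can be chosen so that
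$$F=\chi(r)\cos\big(\Psi(n,\rho(\gamma))-\psi_*\big)$$
satisfies $F(z')-F(z)\ge d(z,z')-\delta$.

As a function of the state, $F$ is a smooth first integral of the free motion. It satisfies $|dF|_g\le1$. By (3), $|\partial_MF|^2=|dF|_g^2$ except where $\chi\,d\rho\ne0$, and for bounded $r$ that region lies in a compact regular set. A partition of unity and (8) give $\sum w_k|\partial_MF(x_k)|^2\le1+o(1)$. By (4) and the Cauchy–Schwarz inequality,
$$F(x_N)-F(x_0)=\sum\partial_MF(x_k)\cdot j_k+o(1)\le\Big(\sum|j_k|^2/w_k\Big)^{1/2}+o(1).$$
Letting $\delta\to0$ gives $\liminf V_\Pi\ge d(z,z')^2$.

***Exact Steering in the Regular Set.*** Let $\bar d(z,z')$ be the supremum of $\limsup V_\Pi^{1/2}$ over all averaging sequences and all boundary states as above. It remains to show that $\bar d\le d$.

If a mesh is cut at the fraction $s$, costs $V_1$ and $V_2$ on the two parts combine to $V_1/s+V_2/(1-s)$. Optimizing over $s$ shows that $\bar d$ satisfies the triangle inequality.

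Let $c:[0,1]\to U$ be a smooth path from $z$ to $z'$ in one chart. For small $a=(a',a'')$ put
$$c_a(s)=c(s)+sa'+\beta(s)Xa'',\qquad\Phi(a)=\Big(c_a(1),\int_0^1\nu(c_a)\,ds\Big).$$
Here $X$ is a right inverse of $D\nu(c(\frac12))$, and $\beta\geq 0$ is a narrow bump of integral one about $\frac12$. Then $D\Phi(0)$ is block triangular and invertible.

From the prescribed initial state, apply the feedback
$$j_k=w_kB(x_k)^*g(z_k)\dot c_a(s_k),$$
switching it off if $z_k$ leaves a fixed compact neighborhood of the paths in $U$. Until then,
$$z_{k+1}-z_k=w_kBB^*g\,\dot c_a+O(w_k^2).$$
By (8), $z_k=c_a(s_k)+o(1)$ uniformly in $k$ and $a$. So for large $T$ the feedback is never switched off. Again by (8), its cost tends to $\int|\dot c_a|_g^2$, uniformly in $a$.

Lift the angles to real values. By (9), the continuous maps $a\mapsto(z_N,\theta_N/T)$ converge uniformly to $\Phi$. The angles of the prescribed terminal state have a lift $\theta'$ with $\theta'/T\to\int\nu(c)$, because their lifts form a translate of a fixed lattice. Stability of the Brouwer degree now gives parameters $a\to0$ for which the terminal state is reached exactly.

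Thus $\bar d(z,z')^2\le\int|\dot c|_g^2$. By the triangle inequality, $\bar d$ is at most the length of any piecewise smooth regular path between its arguments.

***Crossing the Singular Set.*** Let the body be nonspherical, $r>0$ and $\gamma'\notin\Sigma$. We claim that
$$\bar d\big((r,n,\gamma),(r,n,\gamma')\big)\le2r\,\ell(\gamma,\gamma'), \tag{10}$$
and that the same bound holds with the arguments exchanged.

Fix $L>\ell(\gamma,\gamma')$. We use impulses that preserve $|M|$ and turn $m$ through at most $Lw_k$. Together they cost at most $r^2L^2+o(1)$ and turn $n$ through at most $L$.

The length of a gradient line of $Q$ is at most the $\ell$-length of its image in $\Gamma$. From a periodic orbit or a leaf, one impulse can therefore advance $\gamma(m)$ toward $\gamma'$ by the $\ell$-distance $Lw_k$, stopping at the center or at $\gamma'$ if these come first. The same is true from an equilibrium in the center, since gradient lines join it to every edge.

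The remaining possibility is that $m$ lies on a half circle along which the free motion runs from one saddle to the other. In that case, push $m$ forward along the half circle by $Lw_k$ at each step, stopping at the second saddle. For any fixed $\delta>0$, this takes at most the fraction $\delta$ of the mesh when $T$ is large. Indeed, the first third of that time moves $m$ at least $L\delta/4$ from the first saddle. The second third, whose duration tends to infinity, brings it within $L\delta/4$ of the second saddle. The last third completes the trip.

The center is met at most once, so for small $\delta$ we reach $\gamma'$ within the mesh. Carry out this construction on the first half of a given mesh, and pass to a subsequence along which the resulting $n$ converges. On the second half, reach the prescribed state along a regular path of length at most $rL$. The total cost is at most $4r^2L^2+o(1)$, which proves (10). For the exchanged arguments, run the same construction backward from the terminal state on the second half.

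Now let $r,r'>0$. By (10) and the continuity of $d$, we may assume that $\gamma$ and $\gamma'$ are distinct and lie outside $\Sigma$. The cone over a shortest path from $(n,\gamma)$ to $(n',\gamma')$ is a flat sector. It contains paths from $z$ to $z'$ that avoid the vertex, have increasing polar angle, and have length arbitrarily close to $d(z,z')$.

Along such a path, cover the points of $\Sigma$ by finitely many disjoint subarcs of $\Gamma$, with endpoints outside $\Sigma$ and arbitrarily small total $\ell$-length. On each subarc, first change $\gamma$ by (10), and then change $(r,n)$ at fixed $\gamma$. The triangle inequality gives $\bar d\le d$.

Finally, let $z$ be the vertex and $r'>0$. On the first fraction $s$ of the mesh, use radial impulses to reach $r=\delta$, and pass to a subsequence along which the slow variables converge. The preceding case gives
$$\bar d(z,z')^2\le\frac{\delta^2}{s}+\frac{(r'+\delta)^2}{1-s}.$$
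Let $\delta\to0$ and then $s\to0$. A terminal vertex is treated backward, and the case of two vertices follows from the triangle inequality. Hence $\bar d\le d$ everywhere.

***Passage to Continuous Time.*** Fix $T$ and let $\max h_k\to0$. If the step functions $\tau_k$ converge weakly in $L^2$ to $\tau$, the accumulated impulses converge uniformly to $\int_0^t\tau$. By Gronwall's inequality, the discrete trajectories then converge to the solution of (1).

This has two consequences. First, weak compactness gives $V_T\le\liminf V_\Pi$. Second, replacing a continuous-time control by its step averages gives a discrete trajectory of no greater cost, with an arbitrarily close endpoint. Along any sequence $T\to\infty$, we apply these facts with sufficiently fine meshes, which are averaging. They give $\limsup V_T\le d^2$ and $\liminf V_T\ge d^2$, respectively.

The boundary states were allowed to vary along all our sequences, so the limits are uniform on compact sets. We have proved the following theorem.

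**Theorem 3.1.** *For every inertia tensor, $V_T(x,x')\to d(z(x),z(x'))^2$ uniformly on compact sets as $T\to\infty$. The same holds for $V_\Pi$ along every averaging sequence. In particular, $e(\Pi)\to0$ as $T\to\infty$ in each of these cases:*

1. *sawtooth meshes with $N/\sqrt T\to\infty$ and $N/T\to0$;*
2. *meshes with $\max h_k\to0$.*

## 4. Phase Locking and the Lower Bound

In this section the mesh is arbitrary, and all constants depend only on $J$.

### 4.1. A Resonant Maneuver

Let $\omega_0,\dots,\omega_{N-1}\in[\omega_*,3\omega_*]$, where $\omega_*>0$ is specified below. With the phases (5), put
$$Y=\Big|\sum_kw_ke^{i\varphi_k}\Big|,\qquad E=\sum_{k\ge1}\frac{(\omega_k-\omega_{k-1})^2}{w_k}.$$
Choose $\varphi_0$ so that $\sum w_ke^{i\varphi_k}=Y$, and set $\omega_{-1}=\omega_0$.

For small $\eta>0$ we construct a trajectory starting from $R_0=I$, $m_0=e_3$ and some $r_0\in[\frac14,\frac34]$. If $m_k^+$ denotes the value of $m$ just after the $k$th impulse, it will satisfy
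$$\begin{aligned}|r_{k+1}-r_k|&\le C\big(|\omega_k-\omega_{k-1}|+\eta^2w_k\big),\qquad r_k\le1,\\ |m_k^+-m_k|^2&\le\eta^2w_k^2\big(1+\kappa\cos\varphi_k+C\eta^2\big),\\ \psi&\ge\eta(1+\kappa Y)-C\eta^3.\end{aligned} \tag{11}$$
Here $\kappa\in(0,1]$ depends only on $J$, and $\psi$ is the angle (2) between $z_0$ and $z_N$.

***Two Equal Moments.*** Let $\alpha_1=\alpha_2=\alpha$, which includes the spherical body. Take $\kappa=1$ and $\omega_*=\alpha/4$. In free motion the axis $Re_3$ rotates about $n$ at the rate $\alpha r$. Also,
$$\sigma(\gamma(e_3),\gamma(m))=\angle(e_3,m)=\angle(Re_3,n).$$
Identify the horizontal plane $e_3^\perp$ with $\mathbb C$, and define
$$v_k=\frac{\eta w_k}{\sqrt2}(1+e^{i\varphi_k}),\qquad S_0=I,\qquad S_{k+1}=S_k\exp(\widehat{e_3\times v_k}).$$
Choose the impulses so that $n_k=S_ke_3$ and $r_k=\omega_{k-1}/\alpha$. The first two lines of (11) follow.

We have $S_k=I+\sum_{l<k}\widehat{e_3\times v_l}+O(\eta^2)$, and the middle term maps horizontal vectors to vertical ones. So the horizontal part of $n_{k+1}-n_k$ is $v_k+O(\eta^3w_k)$. The horizontal part $\zeta_k$ of $S_k^TR_ke_3$ is $O(\eta)$ and obeys
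$$\zeta_{k+1}=e^{i\omega_kh_k}\big(\zeta_k-v_k+O(\eta^3w_k)\big),\qquad\zeta_0=0.$$
Both $\sum v_k$ and $\sum e^{-i\varphi_k}v_k$ equal $\eta(1+Y)/\sqrt2$. Thus $\angle(n_0,n_N)$ and $\sigma(\gamma_0,\gamma_N)$ both equal this number up to $O(\eta^3)$. This gives the last line of (11).

***Three Distinct Moments.*** Let $\alpha_1<\alpha_2<\alpha_3$ and $a_i=\alpha_3-\alpha_i$. Take
$$\kappa=\frac{a_1-a_2}{a_1+a_2},\qquad\mu_0=\sqrt{a_1a_2},\qquad\omega_*=\mu_0/2.$$
Near $e_3$ use the coordinate $y=\sqrt{1+\kappa}\,m_1-i\sqrt{1-\kappa}\,m_2$. At $r=1$ the free motion is $\dot y=i\mu_0m_3y$. With $\bar a=(a_1+a_2)/2$, we have
$$2Q=\alpha_3-\bar a|y|^2,\qquad G=\bar a^2|y|^2+O(|y|^4).$$
Hence the $\sigma$-distance from $\gamma(e_3)$ is $|y|+O(|y|^3)$.

The frequency $\mu(y)$ of the orbit through $y$ is the harmonic mean of $\mu_0m_3$ over the circle of radius $|y|$. It is smooth and even, with $\mu(0)=\mu_0$. If $y(t)$ is the free solution starting at $y$ with $r=1$, put
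$$\zeta(y)=\frac1{2\pi}\int_0^{2\pi}e^{-i\vartheta}\,y(\vartheta/\mu)\,d\vartheta.$$
This function is smooth and equals $y+O(|y|^3)$. It satisfies $\dot\zeta=ir\mu\zeta$ exactly along every free motion near the axis.

Let the $k$th impulse change $(m_1,m_2)$ by
$$\eta w_k\big(\sqrt{1+\kappa}\cos\tfrac{\varphi_k}2,\ -\sqrt{1-\kappa}\sin\tfrac{\varphi_k}2\big).$$
Choose $r_0=\omega_0/(2\mu_0)$ and $r_{k+1}=\omega_k/(2\mu(m_k^+))$. The impulse changes $y$ by $\eta w_k(e^{i\varphi_k/2}+\kappa e^{-i\varphi_k/2})$, so $|y|\le2\eta$ throughout. It changes $\mu$ and $m_3$ by $O(\eta^2w_k)$. This proves the first two lines of (11). The last follows by summing
$$e^{-i\varphi_{k+1}/2}\zeta_{k+1}=e^{-i\varphi_k/2}\zeta_k+\eta w_k(1+\kappa e^{-i\varphi_k})+O(\eta^3w_k).$$

***The Resulting Error.*** In both cases,
$$|j_k|^2=(r_{k+1}-r_k)^2+r_kr_{k+1}|m_k^+-m_k|^2,$$
and (11) gives $r_k=r_0+O(\eta^2+\sqrt E)$. Using $d^2\ge4r_0r_N\sin^2(\psi/2)$ and $\eta^2\sqrt E\le\eta^4+E$, we obtain
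$$\begin{aligned}V_\Pi(x_0,x_N)&\le r_0^2\eta^2(1+\kappa Y)+C(\eta^4+E),\\ d(z_0,z_N)^2&\ge r_0^2\eta^2(1+\kappa Y)^2-C(\eta^4+E).\end{aligned} \tag{12}$$
Take $\eta^2$ to be a small fixed multiple of $Y$. Theorem 3.1 then gives
$$e(\Pi)\ge cY^2-CE-o(1), \tag{13}$$
where the last term depends only on $J$ and $T$.

### 4.2. Locking the Spin to the Mesh

We now find frequencies that make $Y$ large and $E$ small. Let $L\ge H\ge\max\{1,2\pi/\omega_*\}$. Let $\mathcal S$ be a nonempty set of indices with $h_k\ge H$, whose nodes are at least $L$ apart. We call these nodes *selected*.

Choose $\omega$ uniformly at random in $[2\omega_*,3\omega_*]$. Between consecutive selected nodes at distance $L'$, use the frequency
$$\frac{2\pi}{L'}\Big\lfloor\frac{\omega L'}{2\pi}\Big\rfloor.$$
Before the first selected node and after the last, use $\omega$. We can then normalize the phases so that $e^{i\varphi_k}=1$ for all $k\in\mathcal S$. The frequency jumps only at selected nodes, and by at most $2\pi/L$.

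Consider any other node, at distance $D$ from the nearest selected one. We claim that $|\mathbb E\,e^{i\varphi_k}|\le C/D$. Outside the selected range this follows by integrating $e^{\pm i\omega D}$. In a gap of length $L'$, we have $e^{i\varphi_k}=e^{\pm2\pi ilD/L'}$, where $l=\lfloor\omega L'/2\pi\rfloor$. The values of $l$ are consecutive integers, each of probability $2\pi/(\omega_*L')$, except that the two extreme values may have smaller probability. The geometric sum has modulus at most $L'/(2D)$, which proves the claim.

An unselected node with $D<\sqrt H$ must precede the nearest selected node, and its step lies in the interval of length $\sqrt H$ before that node. Such nodes have total weight at most $|\mathcal S|\sqrt H/T\le H^{-1/2}$. Taking expectations, we find a value of $\omega$ for which
$$Y\ge\sum_{k\in\mathcal S}w_k-CH^{-1/2},\qquad E\le\frac{4\pi^2|\mathcal S|\,T}{L^2H}. \tag{14}$$

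Suppose that $N\le A\sqrt T$, with $A\ge1$ fixed, and put $H=\sqrt T/(2A)$. The steps of length at least $H$ have total weight at least $\frac12$. Number them consecutively and select the heaviest residue class modulo an integer $b$. Its weight is at least $1/(2b)$, it has at most $N/b+1$ members, and we may take $L=bH$. By (13) and (14),
$$\liminf e(\Pi)\ge\frac c{b^2}-\frac{CA^4}{b^3}.$$
With $b=\lceil 2CA^4/c\rceil$, the right side is at least a constant times $A^{-8}$.

If $N=o(\sqrt T)$, select all steps of length at least $H=L=\sqrt T$. Their weight tends to one, so $Y\to1$, while $E\le4\pi^2N/\sqrt T\to0$.

If the mesh is uniform with step $h\ge\pi/\omega_*$, then $[\omega_*,3\omega_*]$ contains a multiple of $2\pi/h$. That constant frequency gives $Y=1$ and $E=0$.

In these last two cases we use (13), and also (12) with $\eta$ small and fixed. This proves the following theorem.

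**Theorem 4.1.** *For every inertia tensor there are constants $c,h_*>0$ and $\kappa\in(0,1]$, with $\kappa=1$ if two principal moments are equal, such that the following statements hold for every sequence of meshes with $T\to\infty$.*

1. *If $N\le A\sqrt T$ with $A\ge1$ fixed, then $\liminf e(\Pi)\ge cA^{-8}$.*
2. *If $N=o(\sqrt T)$, or if the meshes are uniform with step at least $h_*$, then $\liminf e(\Pi)\ge c$. Moreover, for each $\delta>0$ and all large $T$, there are boundary states with $|M|,|M'|\le1$ for which $V_T$ is bounded away from zero and*
$$V_\Pi\le\Big(\frac1{1+\kappa}+\delta\Big)V_T.$$

**Remark 4.1.** For a body with two equal moments, the factor two is exact among meshes with $\max w_k\to0$. In that case (3) gives $|B^*\xi|^2\le2|\xi|_g^2$. Using this in place of (8) in Section 3.3 yields $\liminf V_\Pi\ge d^2/2$.

## 5. Step Counts and an Example

Let $N_{\rm opt}(\varepsilon,T)$ be the least number of steps of a mesh on $[0,T]$ with $e(\Pi)\le\varepsilon$. Let $N_{\rm unif}(\varepsilon,T)$ be the least number among uniform meshes.

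**Corollary 5.1.** *For every inertia tensor there are $c,\varepsilon_0>0$ with the following property. For each $\varepsilon\in(0,\varepsilon_0)$ there are $C_\varepsilon$ and $T_\varepsilon$ such that, for all $T\ge T_\varepsilon$,*
$$c\,\varepsilon^{-1/8}\sqrt T\le N_{\rm opt}(\varepsilon,T)\le C_\varepsilon\sqrt T,\qquad cT\le N_{\rm unif}(\varepsilon,T)\le C_\varepsilon T.$$
*The upper bound on $N_{\rm opt}$ is attained by a sawtooth mesh.*

*Proof.* The lower bounds follow from Theorem 4.1, with $A$ chosen in part 1 so that $cA^{-8}=2\varepsilon$.

Suppose the sawtooth bound fails for some $\varepsilon$. Then for each integer $i\geq 2$ there is $T_i\ge i^4$ such that the sawtooth mesh with $\lfloor i\sqrt{T_i}\rfloor$ steps has error greater than $\varepsilon$. This contradicts case 1 of Theorem 3.1. The same argument with $\lfloor iT_i\rfloor$ equal steps and case 2 gives the upper bound on $N_{\rm unif}$. ∎

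As an example, take $J=I$, so that on a uniform mesh the discrete dynamics are those of [1]. Let $x=(I,m)$ and $x'=(I,m')$, where $m$ and $m'$ are unit vectors at the angle $\pi/6$. By (2) and Theorem 3.1,
$$V_T(x,x')\to4\sin^2\frac{\pi}{6\sqrt2}\approx0.524.$$

Now take a uniform step that is a multiple of $2\pi$, and move $M$ from $m$ to $m'$ along the unit circle in equal increments. Each free arc is a whole number of turns, so the boundary conditions are met exactly and
$$V_\Pi(x,x')\le(\pi/6)^2\approx0.274.$$
If $N$ is of order $T^{3/4}$, for instance, the mesh (7) with the same $N$ changes each step by less than one unit of time. Its optimal cost tends to the correct value.

## 6. Conclusion

We determined how the number of steps in a nodal Lagrange–d'Alembert discretization must grow with the maneuver time once all integration error is removed. At a small fixed tolerance, uniform meshes need order $T$ steps. A sawtooth perturbation reduces this to order $\sqrt T$, and no mesh does better, whatever the inertia tensor.

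The lower bound concerns the global optimal value, for a mesh in time that is fixed before the boundary states and whose quadrature weights are its step lengths. It does not cover averaged models or meshes placed in a phase variable. The dependence on the tolerance remains open: our lower bound has the factor $\varepsilon^{-1/8}$, while $C_\varepsilon$ comes from a compactness argument and is not explicit.

## References

1. A. M. Bloch, I. I. Hussein, M. Leok and A. K. Sanyal, Geometric structure-preserving optimal control of a rigid body, *J. Dyn. Control Syst.* 15 (2009), 307–330. arXiv:0712.4400.
2. E. Celledoni, F. Fassò, N. Säfström and A. Zanna, The exact computation of the free rigid body motion and its use in splitting methods, *SIAM J. Sci. Comput.* 30 (2008).
3. S. Ober-Blöbaum, O. Junge and J. E. Marsden, Discrete mechanics and optimal control: an analysis, *ESAIM Control Optim. Calc. Var.* 17 (2011). arXiv:0810.1386.
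4. C. M. Campos, S. Ober-Blöbaum and E. Trélat, High order variational integrators in the optimal control of mechanical systems, *Discrete Contin. Dyn. Syst.* 35 (2015). arXiv:1502.00325.
5. J. Harzer, J. De Schutter and M. Diehl, Efficient numerical optimal control for highly oscillatory systems, arXiv:2205.00996.
6. Y. Zou and F. Jiang, Multi-revolution low-thrust trajectory optimization with very sparse mesh pseudospectral method, arXiv:2507.01450.
7. J. Wisdom and M. Holman, Symplectic maps for the $n$-body problem: stability analysis, *Astron. J.* 104 (1992).
8. P. B. Mackenzie, An improved hybrid Monte Carlo method, *Phys. Lett. B* 226 (1989).
9. A. Bombrun and J.-B. Pomet, The averaged control system of fast oscillating control systems, *SIAM J. Control Optim.* 51 (2013). arXiv:1112.0983.
10. V. Gaitsgory and S. Rossomakhine, On near optimal control of systems with slow observables, arXiv:1608.03335.
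11. M. I. Freidlin and A. D. Wentzell, Random perturbations of Hamiltonian systems, *Mem. Amer. Math. Soc.* 109 (1994).
12. R. Montgomery, How much does the rigid body rotate? A Berry's phase from the 18th century, *Amer. J. Phys.* 59 (1991), 394–398.
13. S. W. Graham and G. Kolesnik, *Van der Corput's Method of Exponential Sums*, Cambridge University Press, 1991.
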